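# Tight Bounds on Belief Sensitivity for Zero-Sum Stochastic Bayesian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning methods for games with private types often replace the history by the public belief and interpolate the policy between sampled beliefs. We determine how sharply such a policy must react to the belief to form an $\epsilon$-perfect Bayesian equilibrium (PBE), in which every type is $\epsilon$-optimal after every history. We consider zero-sum one-sided stochastic Bayesian games with $L$ undiscounted rounds and payoffs in $[-1,1]$. For every large $L$ and every $0<\epsilon\le cL$, where $c$ is an absolute constant, we construct a game with two types and $O(L)$ states in which every belief-based $\epsilon$-PBE has Lipschitz constant $(L/\epsilon)^{\Omega(L)}$. We prove a matching upper bound $(L/\epsilon)^{O(L)}$ for fixed action sets and a fixed full-support prior. It follows that Temporal-Induced Self-Play can have error $\Omega(L)$ on an evenly spaced grid of $2^{\Omega(L)}$ beliefs, however it is trained. If the informed player's gain from deviating is only bounded on average over types, a polynomial Lipschitz constant suffices.

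## 1 Introduction

A strategy for a long interaction should remain sensible after unlikely events. When one player has a private type, perfect Bayesian equilibrium (PBE) expresses this requirement: no type, and no uninformed opponent, should want to deviate after any history. There are exponentially many histories, so scalable methods summarize them by the posterior belief over types and learn a policy that takes this belief as input.

Chen et al. [2021] develop this approach in Temporal-Induced Self-Play (TISP). They train policies at sampled beliefs and interpolate between them. For zero-sum games with horizon $L$ and bounded payoffs, their main theorem states that the PBE error after sufficient training is $O(L^2d)$, where $d$ is the covering radius of the sample. They also observe empirically that policies can react sharply to small changes of belief. This raises a question that does not depend on the learning algorithm: how sharply *must* an approximate PBE react?

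In this paper, we answer the question for undiscounted zero-sum games with one-sided information. We call the Lipschitz constant of the policies in the belief their *sensitivity*. For two types with a uniform prior and at most three actions per player, the worst-case sensitivity needed for an $\epsilon$-PBE is
$$(L/\epsilon)^{\Theta(L)}.$$
This holds for all large $L$ and all $\epsilon$ up to a small constant times $L$. Every profile has error at most $2L$. So in the worst case, policies of subexponential sensitivity improve on arbitrary play by at most a constant factor. In particular, the $O(L^2d)$ guarantee is false when optimality is required of each type, and no bound of the form $\mathrm{poly}(L)\,d^{\,a}$ with fixed $a>0$ can replace it.

The lower bound comes from a game that we call *Ladder*. Equilibrium incentives first drive the belief to two different exponentially small values, and later magnify the difference between them. The upper bound combines regularized backward induction with a reserve of uninformative play that is released over time.

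Changing the release schedule gives polynomial sensitivity for a weaker concept, which averages the informed player's gain over types and implies ex-ante approximate Nash equilibrium. The exponential cost therefore comes from requiring unlikely types to play well.

## 2 Related Work

Equilibria that depend on the history only through the public belief are studied by Ouyang et al. [2017] and Vasal et al. [2019]. Exact equilibria of this kind can fail to exist [Tang et al., 2023; 2024]. Nöldeke and van Damme [1990] show why beliefs should be allowed to return to a type that has been ruled out. Our game uses a quantitative form of this effect, and our bound holds for approximate equilibria even at error linear in the horizon.

In zero-sum games, solving a subgame from its public belief alone can produce an exploitable strategy [Burch et al., 2014; Brown et al., 2020]. The work closest to ours is Sokota et al. [2023]. They show that regularization removes this problem and gives approximate Nash policies that are continuous in the belief. Their continuity theorem states no modulus. We take the idea of regularizing from them, obtain explicit Lipschitz constants, and show that no method avoids an exponential constant for PBE.

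Point-based solvers rely on Lipschitz continuity of the *value* [Horák et al., 2023; Escudie et al., 2026] and bound exploitability from the initial distribution. We study the *policy* and require optimality after every history.

Concurrent stochastic games can force strategies to use very small action probabilities [Hansen et al., 2009; Chatterjee et al., 2015]. Those bounds concern the output of a policy, while ours concerns its input. The absorbing challenges in our game are modeled on the Big Match [Blackwell and Ferguson, 1968].

## 3 Preliminaries

### 3.1 One-Sided Stochastic Bayesian Game

We use the zero-sum model of Chen et al. [2021]. There are finite sets of states $\Omega$, types $\Lambda$ and actions $\mathcal A_1,\mathcal A_2$. Player 1 privately observes a type $\lambda\sim p^0$, and the initial state is drawn independently of it.

In rounds $l=0,\dots,L-1$, the players act simultaneously. Player 2 pays $u^\lambda(s,a_1,a_2)\in[-1,1]$ to player 1, and the next state is drawn from $P(\cdot\mid s,a_1,a_2)$. States and actions are public. Payoffs are not observed during play, and are undiscounted except in Corollary 4.3.

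We write $V^\lambda(\pi_1,\pi_2,h)$ for the expected payoff of type $\lambda$ from history $h$ onward. We put $A=\max_i|\mathcal A_i|$ and $p_{\min}=\min_\lambda p^0_\lambda$.

### 3.2 Belief-Based Policies

A *belief-based profile* consists of policies $\pi_{1,l}(\cdot\mid b,s,\lambda)$ and $\pi_{2,l}(\cdot\mid b,s)$, defined for all $b\in\Delta(\Lambda)$. The belief $b(h)$ starts at $p^0$ and is updated by
$$b'_\lambda=\frac{b_\lambda\,\pi_{1,l}(a_1\mid b,s,\lambda)}{\sum_\mu b_\mu\,\pi_{1,l}(a_1\mid b,s,\mu)}.$$
When the denominator vanishes, TISP uses the uniform belief. We allow any function of $(l,b,s,a_1)$.

**Definition 3.1 (Sensitivity).** The sensitivity of a belief-based profile is the least $M$ such that each of its policies, at each round, state and type, satisfies
$$\|\pi(\cdot\mid b)-\pi(\cdot\mid b')\|_1\le M\|b-b'\|_1\quad\text{for all }b,b'.$$
It is infinite if there is no such $M$.

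### 3.3 Equilibrium Concepts

Deviations may depend on the whole history. The gains from deviating at $h$ are
$$G_1^\lambda(h)=\max_{\pi_1'}V^\lambda(\pi_1',\pi_2,h)-V^\lambda(\pi,h),$$
$$G_2(h)=\max_{\pi_2'}\sum_\lambda b_\lambda(h)\big(V^\lambda(\pi,h)-V^\lambda(\pi_1,\pi_2',h)\big).$$

**Definition 3.2 ($\epsilon$-PBE).** A profile is an $\epsilon$-PBE if $G_1^\lambda(h)\le\epsilon$ and $G_2(h)\le\epsilon$ for all $h$ and $\lambda$.

**Definition 3.3 (Averaged $\epsilon$-PBE).** A profile is an averaged $\epsilon$-PBE if $\sum_\lambda b_\lambda(h)G_1^\lambda(h)\le\epsilon$ and $G_2(h)\le\epsilon$ for all $h$.

Definition 3.2 is the usual requirement of sequential rationality, since an information set of player 1 is a pair $(\lambda,h)$. It implies Definition 3.3, which implies ex-ante $\epsilon$-Nash equilibrium. The definition in Chen et al. [2021] leaves the type out of the notation. Our negative statements about their theorem refer to Definition 3.2.

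## 4 The Ladder Game

### 4.1 Game Setting

Fix $L\ge80$, $n=\lfloor L/20\rfloor$ and $0<\epsilon\le2^{-40}n$, and put $\theta=\sqrt{\epsilon/n}$. Player 1 is *normal* ($N$) or an *intruder* ($I$) with equal probability. Its actions are *go* and *hold*. Player 2 can *pass* ($a_2=0$) or make one of two *challenges* ($a_2=\pm1$). All payoffs not specified below are zero.

**Outcomes.** The outcome $\langle o_N,o_I\rangle$ is a chain of $n$ states, each paying $o_\lambda$ to type $\lambda$. It ends in an absorbing *sink*.

**Rungs.** There are rungs $1,\dots,10n$. On a rung, holding costs the intruder $1$.

- If player 2 passes on rung $m$, play moves to rung $m-1$, whatever player 1 does. Rung $0$ means the outcome $\langle0,1\rangle$.
- If player 2 challenges, play moves to the outcome
$$\big\langle\,\theta/2+a_2(\mathbf 1[a_1=\text{go}]-\theta),\ 0\,\big\rangle.$$

**Gates.** Each gate has a *side exit* and a *successor*. Player 2's action has no effect at a gate.

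- If player 1 holds, play moves to the outcome $\langle-1,1/2\rangle$.
- If player 1 goes, play moves to the side exit with probability $3/4$ and to the successor with probability $1/4$.

The gates form two corridors that meet at a junction.

| Part | Number of gates | Side exit of each gate | Successor of the last gate |
|---|---|---|---|
| Upper corridor | $8n$ | rung $4n$ | junction |
| Lower corridor | $8n$ | sink | junction |
| Junction | $1$ | rung $10n$ | sink |

Play starts at the first gate of a uniformly chosen corridor. The game has $32n+2$ states, and all nonzero payoffs occur by round $19n$.

### 4.2 Results

The normal type must go with probability about $\theta$ on each rung, or else a challenge is profitable. The intruder prefers to go every time, so each rung multiplies the odds of the intruder by about $1/\theta$. A ladder of $m$ rungs therefore distinguishes initial odds well above $\theta^m$, which lead to detection, from initial odds well below it.

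In the upper corridor, the intruder enters only as often as the short ladder allows. This keeps its odds exponentially small, but also bounds them from below. In the lower corridor, its odds become much smaller. The long ladder behind the junction separates these two levels, so the intruder must act differently at two almost identical beliefs.

**Theorem 4.1.** *Let $L,n,\epsilon,\theta$ be as in Section 4.1. In every belief-based $\epsilon$-PBE of the Ladder game, some policy, at a fixed round and state, varies by more than $\theta/(10n)$ in total variation over the beliefs with $b_I\le\theta^{2n-2}$. In particular, the sensitivity exceeds*
$$(n/\epsilon)^{n/2}.$$

The proof is in Appendix A. The first assertion also applies to discontinuous approximations such as nearest-neighbor lookup.

### 4.3 Belief-Space Policy Approximation

TISP extends policies $\pi^1,\dots,\pi^K$, trained at beliefs $b^1,\dots,b^K$, by the rule
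$$\pi(\cdot\mid b)=\sum_k\omega_k(b)\pi^k,\qquad \omega_k(b)\propto\frac1{\max\{\kappa,\|b-b^k\|^2\}},\tag{1}$$
where $\kappa>0$ is a cutoff. For two types, Chen et al. recommend evenly spaced beliefs.

**Corollary 4.2.** *Suppose both players use (1) on $K\ge2$ evenly spaced beliefs, including the endpoints. Whatever the cutoff and the trained policies, the profile is an $\epsilon$-PBE of the Ladder game only if $K>(n/\epsilon)^{n/2}/14$. In particular, for every $L\ge80$ there is a two-type zero-sum game in which all such profiles with $K\le2^{L-23}$ have error greater than $2^{-40}\lfloor L/20\rfloor$.*

For comparison, Theorem 4.2 of Chen et al. [2021] would give error $O(L^2/K)$ in the limit of training. Discounting does not restore a polynomial relation between accuracy and sensitivity.

**Corollary 4.3.** *Fix a discount factor $\gamma\in(0,1)$. For all sufficiently small $\epsilon$, there is a finite-horizon, two-type, zero-sum game with discount $\gamma$ in which every belief-based $\epsilon$-PBE has sensitivity at least $\exp\big(\Omega(\log^2(1/\epsilon)/\log(1/\gamma))\big)$.*

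Both corollaries are proved in Appendix B.

## 5 A Matching Upper Bound

We now consider any game of Section 3.1 with $p_{\min}>0$. Fix $0<\epsilon\le L$ and put $\tau=\epsilon/(32L)$. The construction has two ingredients: a belief reserve and regularized backward induction.

### 5.1 Belief Reserve

Choose a schedule $\tau=w_0>w_1>\dots>w_L\ge0$. We keep the belief in round $l$ inside
$$D_l=\{(1-w_l)q+w_lp^0:\ q\in\Delta(\Lambda)\}.$$
In the spirit of belief splitting [Aumann and Maschler, 1995], we write $b\in D_l$ as
$$b=(1-w_{l+1})\beta+w_{l+1}p^0.\tag{2}$$
We call $\beta$ the *active belief*. The remaining mass is a reserve that will imitate the average active player.

Put $\sigma_l=(w_l-w_{l+1})/(1-w_{l+1})$ and $R_lq=(1-\sigma_l)q+\sigma_lp^0$. Then the belief $(1-w_l)q+w_lp^0$ has active belief $R_lq$.

### 5.2 Regularized Backward Induction

As in perturbed games [Selten, 1975], restrict player 1 to the set $X$ of mixed actions whose coordinates are all at least $\tau/(8AL)$. For an interior belief $\beta$ and $x\in X^\Lambda$, let
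$$\bar x(a)=\sum_\lambda\beta_\lambda x_\lambda(a),\qquad \beta^{x,a}_\lambda=\beta_\lambda x_\lambda(a)/\bar x(a).$$

We define continuation vectors $\hat y_l(q,s)\in\mathbb R^\Lambda$, starting from $\hat y_L=0$. At round $l$ and state $s$, set
$$Q^{\beta,x}_\lambda(a,a_2)=u^\lambda(s,a,a_2)+\sum_{s'}P(s'\mid s,a,a_2)\,\hat y_{l+1,\lambda}(\beta^{x,a},s'),$$
and extend this bilinearly to mixed actions. Define
$$F^{\beta,x}_\lambda(\xi,v)=Q^{\beta,x}_\lambda(\xi,v)-\tfrac\tau2\|\xi\|_2^2+\tfrac\tau2\|v\|_2^2,\qquad \Phi_\beta(x,v)=\sum_\lambda\beta_\lambda F^{\beta,x}_\lambda(x_\lambda,v).$$
Let $(x,v)$ be the saddle point of $\Phi_\beta$ on $X^\Lambda\times\Delta(\mathcal A_2)$, and put
$$y_{l,\lambda}(\beta,s)=F^{\beta,x}_\lambda(x_\lambda,v),$$
$$\hat y_{l,\lambda}(q,s)=(1-\sigma_l)\,y_{l,\lambda}(R_lq,s)+\sigma_l\,p^0\cdot y_l(R_lq,s).$$
Lemma C.1 shows that the saddle point exists and is unique.

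At $b\in D_l$, compute $\beta$ from (2) and take its saddle point $(x,v)$. The policies are
$$\pi_{2,l}(\cdot\mid b,s)=v,\qquad \pi_{1,l}(\cdot\mid b,s,\lambda)=(1-\delta_\lambda)x_\lambda+\delta_\lambda\bar x,\qquad \delta_\lambda=\frac{w_{l+1}p^0_\lambda}{b_\lambda}.\tag{3}$$
For $b\notin D_l$, first take the Euclidean projection onto $D_l$.

### 5.3 Results

**Theorem 5.1.** *Consider an undiscounted zero-sum game with payoffs in $[-1,1]$ and $p_{\min}>0$, and let $0<\epsilon\le L$.*

1. *With the geometric schedule $w_l=\tau^{l+1}$, profile (3) is an $\epsilon$-PBE with sensitivity at most*
$$\frac{60AL^{3/2}}{p_{\min}}\left(\frac{32L}{\epsilon}\right)^{L+1}.$$
2. *With the linear schedule $w_l=\tau(1-l/L)$, it is an averaged $\epsilon$-PBE with sensitivity at most*
$$\frac{30AL^{5/2}}{p_{\min}}\left(\frac{32L}{\epsilon}\right)^{2}.$$

The proof is in Appendix C. Neither bound depends on the number of states.

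Consider games with two types, a uniform prior and $A\le3$. By Theorems 4.1 and 5.1, the logarithm of the worst-case sensitivity needed for an $\epsilon$-PBE is $\Theta(L\log(L/\epsilon))$, throughout the range $L\ge80$ and $0<\epsilon\le2^{-40}\lfloor L/20\rfloor$.

## 6 Discussion and Conclusion

In the zero-sum games of Theorem 5.1, the public belief carries enough information to support an approximate PBE. Using that information can require exponential resolution, although polynomial sensitivity suffices for approximate Nash equilibrium. More training cannot remove this obstruction, because it concerns which policies can be represented.

The results have some limits. We have not optimized the constants, so the lower bound says little about the short horizons in the experiments of Chen et al. It concerns resolution in ordinary belief coordinates, and does not exclude log-odds inputs or samples that accumulate geometrically at the boundary. The Ladder game suggests these as natural changes to TISP. Finally, Theorem 5.1 is an existence result. We do not claim that TISP attains the averaged guarantee.

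## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- D. Blackwell and T. Ferguson. The Big Match. *Annals of Mathematical Statistics*, 39, 1968.
- N. Brown, A. Bakhtin, A. Lerer, and Q. Gong. Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS*, 2020.
- N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
- K. Chatterjee, K. A. Hansen, and R. Ibsen-Jensen. Strategy complexity of concurrent stochastic games with safety and reachability objectives. arXiv:1506.02434, 2015.
- W. Chen, Z. Zhou, Y. Wu, and F. Fang. Temporal induced self-play for stochastic Bayesian games. *IJCAI*, 2021. arXiv:2108.09444.
- E. Escudie, M. Sabatelli, and J. Dibangoye. An $\epsilon$-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092, 2026.
- K. A. Hansen, M. Koucký, and P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.
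- K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence*, 2023. arXiv:2010.11243.
- G. Nöldeke and E. van Damme. Switching away from probability one beliefs. Discussion paper, University of Bonn, 1990.
- Y. Ouyang, H. Tavafoghi, and D. Teneketzis. Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition. *IEEE Transactions on Automatic Control*, 2017. arXiv:1510.07001.
- R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 4, 1975.
- S. Sokota, R. D'Orazio, C. K. Ling, D. J. Wu, J. Z. Kolter, and N. Brown. Abstracting imperfect information away from two-player zero-sum games. *ICML*, 2023. arXiv:2301.09159.
- D. Tang, H. Tavafoghi, V. Subramanian, A. Nayyar, and D. Teneketzis. Dynamic games among teams with delayed intra-team information sharing. *Dynamic Games and Applications*, 2023. arXiv:2102.11920.
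- D. Tang, V. Subramanian, and D. Teneketzis. Information compression in dynamic games. arXiv:2407.12318, 2024.
- D. Vasal, A. Sinha, and A. Anastasopoulos. A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information. *IEEE Transactions on Automatic Control*, 2019. arXiv:1508.06269.

## Appendix A: Proof of the Main Theorem

Divide all payoffs by $n$. An outcome is now worth $o_\lambda$ to type $\lambda$, a hold on a rung costs the intruder $1/n$, and the equilibrium error is $\alpha=\theta^2$. We have $\theta\le2^{-20}$ and $n\ge4$, and hence
$$4^m\le\theta^{-n}\quad\text{for }m\le10n.\tag{4}$$

Fix a belief-based $\epsilon$-PBE. Write $V^N,V^I$ for its continuation payoffs and $r=b_I/b_N$ for the odds. Suppose, for a contradiction, that the following holds.

> **(F)** At each round and state, each policy varies by at most $\theta/(10n)$ in total variation over the beliefs with $b_I\le\theta^{2n-2}$.

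From any gate or rung, both types can secure an expected payoff of at least $0$. The intruder does so by always going. The normal type goes at gates, and goes with probability $\theta$ on rungs. Thus, at gates and rungs,
$$V^N\ge-\alpha,\qquad V^I\ge-\alpha.\tag{5}$$
Also, the intruder never receives more than $1$ in total.

The proof has four steps. We analyze one rung, then a whole ladder, then one gate, and finally the two corridors.

### A.1 One Rung

**Lemma A.1.** *Let $x$ be the probability that the normal type goes on a rung. If $r\le1$, then $\theta/4\le x\le2\theta$. If $r\ge1$, then $V^I\le2\theta$.*

*Proof.* A suitable immediate challenge gives the normal type $\theta/2-|x-\theta|$ in expectation and gives the intruder at most $0$. Player 2's equilibrium condition therefore implies
$$b_NV^N+b_IV^I\le b_N\big(\theta/2-|x-\theta|\big)+\alpha.$$
If $b_N\ge1/2$, then (5) gives $|x-\theta|\le\theta/2+4\alpha\le3\theta/4$. If $b_I\ge1/2$, then (5) gives $b_IV^I\le\theta/2+2\alpha$, so $V^I\le\theta+4\alpha\le2\theta$. ∎

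When $r\le1$, the normal type thus plays each action with probability at least $\theta/4$. Bayes' rule applies after either action, and the odds grow by a factor of at most $4/\theta$.

### A.2 A Whole Ladder

**Lemma A.2.** *If play enters rung $m\in\{4n,10n\}$ with odds $r\ge\theta^{m-2n-2}$, then $V^I\le3\theta$.*

*Proof.* Follow the intruder's equilibrium play, and stop at the first rung where the odds are at least $1$. If this happens, the payoffs so far are nonpositive, and the continuation is at most $2\theta$ by Lemma A.1.

If it does not happen, the intruder's payoff is positive only if player 2 passes $m$ times and the intruder holds fewer than $n$ times. Fix such a sequence of actions, with odds below $1$ on all $m$ rungs.

By Lemma A.1, the product of the normal type's action probabilities along this sequence is at most $(2\theta)^{m-n}$. Now consider the likelihood ratio of the intruder to the normal type. Over the first $m-1$ actions it equals the odds on the last rung divided by $r$, so it is at most $1/r$. The last action contributes a factor of at most $4/\theta$.

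There are at most $2^m$ sequences. By (4), their total probability under the intruder's play is at most
$$2^m(2\theta)^{m-n}\frac4{\theta r}\le\frac{4^m\theta^{m-n-1}}r\le\frac{\theta^{m-2n-1}}r\le\theta.$$
Each pays at most $1$, so $V^I\le2\theta+\theta$. ∎

**Lemma A.3.** *Assume (F). If play enters rung $m\in\{4n,10n\}$ with odds $r\le\theta^{m+3n}$, then the intruder obtains at least $1-13\theta$ by always going.*

*Proof.* By induction using Lemma A.1, the odds on all later rungs are at most $\theta^{m+3n}(4/\theta)^m\le\theta^{2n}$, whatever player 1 does.

By always passing, player 2 holds the normal type to $0$ and the intruder to at most $1$. Thus $b_NV^N+b_IV^I\le b_I+\alpha$ at entry. With (5) and $b_N\ge1/2$, this gives $V^N\le r+4\alpha\le5\alpha$.

Let the normal type deviate by going independently with probability $\theta$ on each rung. Let $\chi$ be the resulting probability of a challenge. This deviation earns $\chi\theta/2$. Hence $\chi\theta/2\le6\alpha$, so $\chi\le12\theta$.

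For a fixed sequence of player 1's actions, the probability of no challenge is a product of $m$ pass probabilities. The round and state at which each factor is evaluated do not depend on the sequence. By (F), the products for any two sequences differ by at most $m\theta/(10n)\le\theta$. Since $1-\chi$ is an average of these products, the product for always going is at least $1-13\theta$. That is the intruder's payoff from always going. ∎

### A.3 One Gate

Consider a gate with finite odds $r$. Let $z_N$ and $z$ be the probabilities that the normal type and the intruder go.

The normal type receives $-1$ by holding and, by (5), at least $-\alpha$ by going. Hence $(1-z_N)(1-\alpha)\le\alpha$, and $z_N\ge1/2$. Bayes' rule applies after *go*, and the new odds $r'$ satisfy
$$rz\le r'\le2rz.\tag{6}$$
These odds are the same at the side exit and at the successor.

**Lemma A.4.** *Assume (F).*

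1. *If the side exit is the sink, or if it is rung $m$ and $r'\ge\theta^{m-2n-2}$, then $z\le6\alpha$.*
2. *If the side exit is rung $m$ and $r'\le\theta^{m+3n}$, then $z\ge1-6\alpha$.*

*Proof.* In the first case, Lemma A.2 bounds the intruder's equilibrium payoff after going by $\frac34\cdot3\theta+\frac14\le\frac13$. Holding pays $1/2$. Holding for sure thus gains at least $z/6$, so $z\le6\alpha$.

In the second case, Lemma A.3 shows that the intruder's best payoff after going is at least $\frac34(1-13\theta)\ge\frac23$. Going for sure and then best responding gains at least $(1-z)/6$, so $1-z\le6\alpha$. ∎

### A.4 The Two Corridors

Consider the histories that traverse the upper and lower corridors, with player 2 passing throughout. Both reach the junction in round $8n$. Let $r_{\rm up}$ and $r_{\rm low}$ be their odds there. The initial odds are $1$.

In the lower corridor, Lemma A.4 and (6) give $r'\le12\alpha r$ at each gate. Since $12^8\le\theta^{-2}$,
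$$r_{\rm low}\le(12\alpha)^{8n}\le\theta^{14n}.$$

In the upper corridor, Lemma A.4 with $m=4n$ and (6) give
$$\min\{\theta^{7n},\,r/2\}\le r'\le\max\{\theta^{2n-2},\,12\alpha r\}$$
at each gate. Iterating,
$$2^{-8n}\theta^{7n}\le r_{\rm up}\le\theta^{2n-2}.$$

At the junction $m=10n$, so the thresholds in Lemma A.4 are $\theta^{8n-2}$ and $\theta^{13n}$.

After the lower corridor, $r'\le2\theta^{14n}\le\theta^{13n}$. The intruder therefore goes with probability at least $1-6\alpha>3/4$.

After the upper corridor, suppose that it goes with probability $z\ge1/4$. Then
$$r'\ge2^{-8n-2}\theta^{7n}\ge\theta^{8n-2},$$
because $20(n-2)\ge8n+2$. Lemma A.4 gives $z\le6\alpha$, which is impossible. Hence $z<1/4$.

The two histories have the same round and state, and both beliefs satisfy $b_I\le\theta^{2n-2}$. Yet the intruder's policies there differ by more than $1/2$ in total variation. This contradicts (F) and proves the first assertion of Theorem 4.1.

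For two types, $\|b-b'\|_1=2|b_I-b'_I|$. The sensitivity therefore exceeds $\theta^{3-2n}/(10n)$. Since $2^{20(n-3)}\ge10n$, this is at least $\theta^{-n}=(n/\epsilon)^{n/2}$. ∎

## Appendix B: Proofs of the Corollaries

### B.1 Corollary 4.2

Use the coordinate $p=b_I$, with grid points $p_k$ at spacing $d=1/(K-1)$. After rescaling $\kappa$, the unnormalized weights in (1) are $1/\max\{\kappa,(p-p_k)^2\}$. Let $\ell_k$ be their logarithmic derivatives. Then $|\ell_k|\le2/|p-p_k|$, and $\ell_k=0$ where the cutoff is active.

The weights are continuous. Outside finitely many points, $\omega_k'=\omega_k\sum_i\omega_i(\ell_k-\ell_i)$, so
$$\sum_k|\omega_k'|\le2\sum_k\omega_k(1-\omega_k)|\ell_k|.$$
The points other than a nearest one are at distance at least $d/2$. Together they contribute at most $8/d$ to the right side.

Let the nearest point be at distance $t\le d/2$. It contributes nothing if its cutoff is active. Otherwise, its weight satisfies
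$$1-\omega_k\le2t^2\sum_{j\ge1}\big((j-\tfrac12)d\big)^{-2}\le10t^2/d^2,$$
so it contributes at most $40t/d^2\le20/d$.

The policies are thus $28/d$-Lipschitz in $p$, and their sensitivity is at most $14(K-1)$. Theorem 4.1 gives the first claim. For the second, take $\epsilon=2^{-40}n$ and note that $2^{20n}/14>2^{L-23}$. ∎

### B.2 Corollary 4.3

Let $n=\lfloor\log(1/\epsilon)/(40\log(1/\gamma))\rfloor$ and $L=20n$, so that $\gamma^{-L}\le\epsilon^{-1/2}$. For small $\epsilon$, the Ladder game with horizon $L$ and accuracy $\sqrt\epsilon$ is defined. Include the round in its state, and multiply the payoffs of round $l$ by $\gamma^{L-l}$.

Every discounted continuation payoff from round $l$ is now $\gamma^{L-l}$ times the original one. An $\epsilon$-PBE of the discounted game is therefore a $\sqrt\epsilon$-PBE of the original game. Its sensitivity exceeds $(n/\sqrt\epsilon)^{n/2}\ge\epsilon^{-n/4}$. ∎

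## Appendix C: Proof of the Upper Bound

We first show that the regularized saddle points are stable. We then bound the gains from deviating, and finally the sensitivity.

### C.1 Stability of the Backward Induction

Call a map $f$ from interior beliefs to $\mathbb R^\Lambda$ *$C$-regular* if
$$0\le q'\cdot\big(f(q)-f(q')\big)\le C\,\mathrm{KL}(q'\|q)\quad\text{for all interior }q,q'.$$
Put $C_l=8AL^2(L-l)/\tau$.

**Lemma C.1.** *Each saddle point in Section 5.2 exists and is unique. The maps $y_l(\cdot,s)$ and $\hat y_l(\cdot,s)$ are $C_l$-regular, with coordinates bounded by $2(L-l)$ in absolute value. If $(x,v)$ and $(x',v')$ are the saddle points at $\beta$ and $\beta'$, for the same round and state, then*
$$\frac\tau2\sum_\lambda\beta'_\lambda\|x_\lambda-x'_\lambda\|_2^2+\frac\tau4\|v-v'\|_2^2\le C_l\,\mathrm{KL}(\beta'\|\beta).\tag{7}$$

*Proof.* We use backward induction, starting from $\hat y_L=0$.

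*Existence.* Let $f=\hat y_{l+1}(\cdot,s')$. For positive vectors $m$, define $W_{s'}(m)=m\cdot f(m/\|m\|_1)$. The first regularity inequality gives $W_{s'}(m)=\min_q m\cdot f(q)$, so $W_{s'}$ is concave. Since KL divergence is locally quadratic, the two inequalities together show that $W_{s'}$ is differentiable with gradient $f(m/\|m\|_1)$.

The continuation part of $\Phi_\beta$ is
$$\sum_{a,a_2,s'}v(a_2)P(s'\mid s,a,a_2)\,W_{s'}\big((\beta_\lambda x_\lambda(a))_\lambda\big).$$
This is concave in $x$ and linear in $v$. Hence $\Phi_\beta$ is continuous, strongly concave in $x$ and strongly convex in $v$, and it has a unique saddle point.

The gradient of $\Phi_\beta$ in $x_\lambda$ is $\beta_\lambda$ times the gradient of the concave function $F_\lambda^{\beta,x}(\cdot,v)$ at $x_\lambda$. Writing $y=y_l(\cdot,s)$, the first-order conditions give
$$y_\lambda(\beta)=\max_{\xi\in X}F^{\beta,x}_\lambda(\xi,v).\tag{8}$$
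Also $|Q^{\beta,x}_\lambda|\le2(L-l)-1$, so $|y_\lambda|\le2(L-l)$.

*First regularity inequality.* By the saddle property, the first regularity inequality for $\hat y_{l+1}$, and (8),
$$\beta'\cdot y(\beta')\le\Phi_{\beta'}(x',v)\le\sum_\lambda\beta'_\lambda F^{\beta,x}_\lambda(x'_\lambda,v)\le\beta'\cdot y(\beta).\tag{9}$$

*Second regularity inequality.* Put $g_\lambda=F^{\beta,x}_\lambda(x_\lambda,v')$. The chain rule for KL divergence gives
$$\sum_a\Big(\sum_\lambda\beta'_\lambda x_\lambda(a)\Big)\mathrm{KL}\big((\beta')^{x,a}\,\|\,\beta^{x,a}\big)\le\mathrm{KL}(\beta'\|\beta).$$
Strong concavity in $x$ and the second regularity inequality for $\hat y_{l+1}$ then imply
$$\beta'\cdot y(\beta')-\frac\tau2\sum_\lambda\beta'_\lambda\|x_\lambda-x'_\lambda\|_2^2\ \ge\ \Phi_{\beta'}(x,v')\ \ge\ \beta'\cdot g-C_{l+1}\mathrm{KL}(\beta'\|\beta).\tag{10}$$

Strong convexity in $v$ gives $\beta\cdot(g-y(\beta))\ge\frac\tau2\|v-v'\|_2^2$. In $(\beta'-\beta)\cdot(g-y(\beta))$ the regularization terms cancel, because the coordinates of $\beta'-\beta$ sum to zero. Thus
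$$\big|(\beta'-\beta)\cdot(g-y(\beta))\big|\le2L\sqrt A\,\|\beta'-\beta\|_1\|v-v'\|_2\le\frac\tau4\|v-v'\|_2^2+\frac{8AL^2}\tau\mathrm{KL}(\beta'\|\beta).$$
The last step uses the arithmetic-geometric mean inequality and Pinsker's inequality $\|\beta'-\beta\|_1^2\le2\,\mathrm{KL}(\beta'\|\beta)$. Substituting these two bounds into (10),
$$\beta'\cdot\big(y(\beta)-y(\beta')\big)+\frac\tau2\sum_\lambda\beta'_\lambda\|x_\lambda-x'_\lambda\|_2^2+\frac\tau4\|v-v'\|_2^2\le C_l\,\mathrm{KL}(\beta'\|\beta).$$
Together with (9), this proves (7) and the regularity of $y_l$.

Finally, the definition of $\hat y_l$ gives
$$q'\cdot\hat y_l(q,s)=(R_lq')\cdot y_l(R_lq,s).\tag{11}$$
By joint convexity, $\mathrm{KL}(R_lq'\|R_lq)\le\mathrm{KL}(q'\|q)$, so $\hat y_l$ is $C_l$-regular. Its coordinates are averages of those of $y_l$ and satisfy the same bound. ∎

### C.2 Gains from Deviating

Under (3), the joint probability of type $\lambda$ and action $a$ is
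$$b_\lambda\pi_{1,l}(a\mid b,s,\lambda)=\bar x(a)\big[(1-w_{l+1})\beta^{x,a}_\lambda+w_{l+1}p^0_\lambda\big].\tag{12}$$
Every action has positive probability, and the bracket is the next belief. Since $p^0\in D_0$, all beliefs in round $l$ lie in $D_l$. The next active belief is $R_{l+1}\beta^{x,a}$.

For a history $h$ in round $l$ with state $s$, let $\beta(h)$ be its active belief and let $Y(h)=y_l(\beta(h),s)$. Let $\tilde\pi_1$ be the history-dependent strategy that plays $x_\lambda$ in place of the mixture in (3). Beliefs are still computed from $\pi_1$. Below, $V$ denotes the vector $(V^\lambda)_\lambda$.

**Lemma C.2.** *For every $h$, $\lambda$ and $\pi_2'$,*
$$|V^\lambda(\pi_1,\pi_2',h)-V^\lambda(\tilde\pi_1,\pi_2',h)|\le2L\delta_\lambda(h).$$

*Proof.* Let $h'$ follow $h$ after action $a$, with belief $b'$. By (12) and $w_{l+2}\le w_{l+1}$,
$$\pi_1(a\mid h,\lambda)\big(1-\delta_\lambda(h')\big)=\frac{\bar x(a)\,(b'_\lambda-w_{l+2}p^0_\lambda)}{b_\lambda}\ge\big(1-\delta_\lambda(h)\big)x_\lambda(a).$$
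In the last round we take $w_{L+1}=0$, so that $\delta_\lambda(h')=0$.

Multiply these inequalities along a continuation of $h$, and cancel the positive intermediate factors $1-\delta_\lambda$. The probability of the continuation under $\pi_1$ is then at least $1-\delta_\lambda(h)$ times its probability under $\tilde\pi_1$. The two laws are within $\delta_\lambda(h)$ in total variation, and total payoffs lie in $[-L,L]$. ∎

**Lemma C.3.** *Put $E=9L\tau$. For all $h,\lambda,\pi_1',\pi_2'$:*

- (a) $V^\lambda(\pi_1',\pi_2,h)\le Y_\lambda(h)+E$;
- (b) $V^\lambda(\tilde\pi_1,\pi_2,h)\ge Y_\lambda(h)-E$;
- (c) $\beta(h)\cdot V(\tilde\pi_1,\pi_2',h)\ge\beta(h)\cdot Y(h)-E$.

*Proof.* Fix $h$ and write $Q_\lambda=Q_\lambda^{\beta,x}$. Every pure action is within total variation $\tau/(8L)$ of $X$. Moreover, $|Q_\lambda|\le2L$ and $|F_\lambda-Q_\lambda|\le\tau/2$. By (8) and the saddle property,
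$$\max_aQ_\lambda(a,v)\le Y_\lambda(h)+\tau,\qquad Q_\lambda(x_\lambda,v)\ge Y_\lambda(h)-\tau,$$
$$\min_{a_2}\sum_\lambda\beta_\lambda Q_\lambda(x_\lambda,a_2)\ge\beta\cdot Y(h)-\tau.$$

Set $Y=0$ at terminal histories and $\sigma_L=0$. For a successor $h'$ with action $a$ and state $s'$,
$$\|\hat y_{l+1}(\beta^{x,a},s')-Y(h')\|_\infty\le4L\sigma_{l+1}.$$
Backward induction gives (a) and (b), with an additional error of $\tau+4L\sigma_{l+1}$ in round $l$.

For (c), the continuation after action $a$ has weight $\bar x(a)$ and value $\beta^{x,a}\cdot V(\tilde\pi_1,\pi_2',h')$. Replacing $\beta^{x,a}$ by $\beta(h')=R_{l+1}\beta^{x,a}$ changes this value by at most $2L\sigma_{l+1}$. We then apply the induction hypothesis at $h'$ and use the identity
$$\beta(h')\cdot Y(h')=\beta^{x,a}\cdot\hat y_{l+1}(\beta^{x,a},s'),$$
which follows from (11). The additional error in round $l$ is at most $\tau+2L\sigma_{l+1}$.

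Since $\sum_l\sigma_l\le\tau/(1-\tau)\le2\tau$, each total error is at most $9L\tau$. ∎

Parts (a) and (b), together with Lemma C.2, give
$$G_1^\lambda(h)\le18L\tau+2L\delta_\lambda(h).\tag{13}$$

For player 2, note that $\sum_\lambda b_\lambda\delta_\lambda=w_{l+1}\le\tau$ and $\|b-\beta\|_1\le2\tau$. By Lemma C.2, part (c), and the bounds $\|V\|_\infty\le L$ and $\|Y\|_\infty\le2L$,
$$b\cdot V(\pi_1,\pi_2',h)\ge\beta\cdot V(\tilde\pi_1,\pi_2',h)-4L\tau\ge b\cdot Y(h)-E-8L\tau.$$
Part (a) gives $b\cdot V(\pi,h)\le b\cdot Y(h)+E$. Hence $G_2(h)\le26L\tau\le\epsilon$.

For either schedule, averaging (13) over $b$ gives at most $20L\tau\le\epsilon$. The profile is therefore an averaged $\epsilon$-PBE. For the geometric schedule, $b_\lambda\ge w_lp^0_\lambda$ implies $\delta_\lambda\le w_{l+1}/w_l=\tau$ for every type. In this case, (13) shows that the profile is an $\epsilon$-PBE.

### C.3 Sensitivity

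Let $\eta=p_{\min}\min_{l<L}(w_l-w_{l+1})$. For $b\in D_l$, all coordinates of $b$ and of its active belief are at least $\eta$. Hence, for two such active beliefs,
$$\mathrm{KL}(\beta'\|\beta)\le\sum_\lambda\frac{(\beta'_\lambda-\beta_\lambda)^2}{\beta_\lambda}\le\frac{\|\beta'-\beta\|_2^2}\eta.$$
Put $B=6AL^{3/2}/(\tau\eta)$. Using $C_l\le8AL^3/\tau$ in (7), we obtain
$$\|x_\lambda-x'_\lambda\|_1\le B\|\beta-\beta'\|_2,\qquad\|v-v'\|_1\le B\|\beta-\beta'\|_2.$$

Since $\sqrt{|\Lambda|}\le1/\eta\le B$, we also have $\|\bar x-\bar x'\|_1\le2B\|\beta-\beta'\|_2$. Furthermore, $\|\beta-\beta'\|_2\le2\|b-b'\|_2$ and $|\delta_\lambda-\delta'_\lambda|\le\|b-b'\|_2/\eta$. Each policy in (3) therefore changes in $\ell_1$ norm by at most
$$(4B+2/\eta)\|b-b'\|_2\le5B\|b-b'\|_2.$$
Euclidean projection onto the convex set $D_l$ does not increase distances, and $\|\cdot\|_2\le\|\cdot\|_1$. The sensitivity on the whole simplex is thus at most $30AL^{3/2}/(\tau\eta)$.

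The geometric schedule has $\eta\ge p_{\min}\tau^L/2$, and the linear schedule has $\eta=p_{\min}\tau/L$. Substituting $\tau=\epsilon/(32L)$ gives the two bounds of Theorem 5.1. ∎
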